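# THE COST OF SELECTING THE SAFEST DESIGN WHEN COMPONENTS ARE OBSERVED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several designs can be simulated, and the one least likely to fail must be found with confidence $1-\delta$. If a run reports only whether the system failed, the cost is set by the failure probability of the second safest design. We determine the cost when each design is a known function of independent components with unknown laws, and a run reports the component states. Up to logarithmic factors, and away from near ties, the answer is an explicit formula valid for every structure function. The safest design pays for its most dangerous combination of component states. Every other design pays a fractional expectation threshold of Kahn–Kalai type. One algorithm attains the formula, and a local minimax lower bound matches it. The standard change-of-measure bound can stay bounded while the true cost grows polynomially in the rarity. We also solve the corresponding certification problem when components can be sampled separately.

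## 1 INTRODUCTION

Catastrophic failures are usually rare because several things must go wrong together. A simulation of a protection system may show thousands of failed pumps and valves without showing one accident. We ask how much simulation is needed to select the safest of $K$ designs when this partial evidence is used.

Bhattacharjee and Juneja (2024) pose the selection problem as best-arm identification with Bernoulli arms and unequal costs per run. With failure probabilities $\eta_1<\eta_2\le\dots\le\eta_K$, they find that the cost scales as $1/\eta_2$. Their test systems consist of four independent components that must all fail, but their analysis keeps one bit from each run. They also remark that the lower bound of Garivier and Kaufmann (2016) can prescribe too few runs to see any failure. For unstructured arms, corrections to that bound at fixed $\delta$ are studied by Simchowitz et al. (2017), Aronow et al. (2026) and Yao et al. (2026).

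Confidence limits for a system from component data go back to Buehler (1957). Myhre and Saunders (1968) give large-sample limits, Bishop and Povyakalo (2020) treat failure-free tests, and Li (2026) gives a certified computation of Buehler limits. The natural estimator averages over all recombinations of the observed components. Kuntz et al. (2022) study its variance, and Holzman et al. (2026) prove uniform laws with additive error for product distributions. We know of no earlier formula for the cost of selection at fixed $\delta$ with general structure functions.

An example shows what such a formula must capture. Two designs each have four identical components in parallel, and they fail with probabilities $10^{-16}$ and $10^{-8}$. Counting system failures takes on the order of $10^8$ runs. The components of the worse design fail once in a hundred runs, so with component data the scale is $10^2$. Now give the worse design a single point of failure with probability $10^{-6}$. It becomes a hundred times less safe, yet the scale is unchanged. If instead the better design gets a single point of failure with probability $10^{-16}$, the scale returns to $10^8$. The failure probabilities alone therefore do not determine the cost.

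The contributions are as follows.

1. We give a formula for the cost, an algorithm that attains it, and a local minimax lower bound (Theorem 1). The two bounds differ by factors that are only polylogarithmic in the rarity and in the size $D$ of the systems.
2. We show that the change-of-measure bound can be polynomially too small. An algorithm tailored to one instance can beat the formula by at most about $\sqrt D$, and the exponent $1/2$ is sharp (Theorems 1 and 2).
3. When components can be sampled separately, we certify a design at a cost that is optimal on every instance with a factor-two safety margin, up to logarithmic factors (Theorem 3).

Section 2 gives the model, Section 3 the results, Section 4 the algorithm and Section 5 examples. Full proofs are in the appendices.

## 2 BACKGROUND

Design $i$ has finitely many independent components. Component $u$ takes values in a finite set and has unknown law $P_{iu}$. Let $P_i=\bigotimes_uP_{iu}$, and call $P=(P_1,\dots,P_K)$ an instance. A known function $\phi_i$ with values in $[0,1]$, typically the indicator of failure, defines $\eta_i=\mathbb E_{P_i}\phi_i$. No monotonicity is assumed. Dependent parts may be merged into one component.

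A run of design $i$ costs $c_i>0$ and reveals an independent draw from $P_i$. Let $\bar c=\sum_ic_i$ and $c_{\min}=\min_ic_i$. Let $D$ be the largest total number of component states in a design, so that $m$ binary components give $D=2m$. We count the cost of runs only, not the arithmetic done on their output, which can be heavy for general $\phi_i$. The letter $C$ denotes universal constants, and TV denotes total variation distance.

**δ-correct algorithms:** Fix $\delta\le1/10$. An algorithm chooses runs adaptively and returns a design after spending a total $\tau_c$. It is $\delta$-correct if, on every instance, it returns a design that does not minimize $\eta_i$ with probability at most $\delta$.

Let design 1 be the unique safest. The change-of-measure bound is $\mathbb E_P\tau_c\ge T^*\log(1/2.4\delta)$, where
$$T^*=\inf\Big\{\sum_ic_in_i:\ n_i\ge0,\ \sum_in_i\,\mathrm{KL}(P_i\|Q_i)\ge1\text{ for all }Q\text{ in which design 1 is not safest}\Big\}.$$

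**Forcing and recombination:** An *assignment* $\alpha$ prescribes the states of $|\alpha|$ components of a design. For a function $g$ of the components, $g_\alpha$ is its mean when these states are forced and the other components keep their laws. States of probability zero may be forced.

Given samples, let $\hat P$ be the product of the empirical laws of the components. Let $\hat g_\alpha$ be $g_\alpha$ computed under $\hat P$, and let $\hat g=\hat g_\emptyset$. By independence, $\mathbb E\hat g_\alpha=g_\alpha$. For weights $\rho_u$ we write $\rho^\alpha=\prod_{u\in\alpha}\rho_u$.

## 3 THE RARE EVENT REGIME

For $t>0$ define
$$\kappa(g,t)=\max\Big\{1,\ \max_{\alpha\ne\emptyset}(g_\alpha/t)^{1/|\alpha|}\Big\}.$$
Each design has two indices, computed under $P_i$:
$$\kappa_i(t)=\kappa(\phi_i,t),\qquad \lambda_i(t)=\min\{\kappa(g,t):\ 0\le g\le\phi_i,\ \mathbb Eg=t\}\quad(t\le\eta_i).$$

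The index $\kappa_i$ measures the effort needed to show that the failure probability is below $t$. It depends on the ratios $(\phi_i)_\alpha/t$, which at $t=\eta_i$ are the risk achievement worths of risk assessment (Vesely et al. 1983). It is continuous and nonincreasing, and $\kappa_i(t/2)\le2\kappa_i(t)$.

The index $\lambda_i$ measures the effort needed to show that the failure probability is above $t$. For this one may select the part $g$ of the failure event that is easiest to estimate.

Fix a resolution $\xi\in(0,1/2]$, assume $0<\eta_1<\eta_2\le\dots\le\eta_K$, and set
$$G^\pm(P)=\inf_{(1\pm\xi)\eta_1\le t\le\eta_2}\Big\{c_1\kappa_1(t)+\sum_{j\ge2}c_j\lambda_j(t)\Big\},\qquad \Gamma=\log\frac{\bar c\,D}{c_{\min}\,\delta\,\xi\,\eta_1}.\tag{1}$$

**Theorem 1**

(a) Algorithm 1 is $\delta$-correct. Whenever $\eta_2\ge(1+\xi)\eta_1$, it satisfies
$$\mathbb E_P\tau_c\le C\,\Gamma^4\xi^{-3}\,G^+(P).$$

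Now let $\eta_2\ge(1+2\xi)\eta_1$, and consider any $\delta$-correct algorithm.

(b) There is an instance $Q$ with $Q_1=P_1$, with $\eta_j(Q)\ge\eta_j-\xi\eta_1$ for all $j$, and with $G^+(Q)\le2G^+(P)$, such that
$$\mathbb E_Q\tau_c+\bar c\ \ge\ \frac{G^-(P)}{C\,\Gamma}.$$
Either $Q=P$, or each $Q_j$ with $j\ge2$ is the product of the empirical laws of a sample from $P_j$.

(c) At $P$ itself,
$$\mathbb E_P\tau_c+\bar c\ \ge\ \frac{G^-(P)}{C(\Gamma+\sqrt D)}.$$

**Remark 1** By (a), Algorithm 1 has the same guarantee on $Q$ as on $P$, up to a factor of two. Thus (b) is a matching local minimax bound. For fixed systems with $\eta_1\ge\gamma^b$ and $\gamma\to0$, which is the regime of Bhattacharjee and Juneja (2024), $D$ is constant and (c) matches at $P$ itself, up to powers of $\log(1/\gamma)$.

Both statements presume that $G^-$ and $G^+$ are comparable. They are equal unless the best threshold in (1) lies within a factor $1\pm\xi$ of $\eta_1$. We do not resolve such near ties, and we have not optimized the logarithms.

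Four lemmas support the theorem. The first shows that a sample size linear in the index gives relative accuracy.

**Lemma 1** Let $g$ take values in $[0,1]$, let $t,\zeta\in(0,1]$ and $\rho_u\ge1$, and suppose $g_\alpha\le t\rho^\alpha$ for all $\alpha$, including $\emptyset$. Let $p\ge2$ be a power of two with $e^p\ge\max(D,1/t)$. If each component $u$ has $n_u\ge1100\rho_up^3/\zeta^2$ samples, then
$$\|\hat g_\alpha-g_\alpha\|_p\le(\zeta/e)\,t\rho^\alpha\quad\text{for all }\alpha.$$
In particular, $\mathbb P(|\hat g-\mathbb Eg|>\zeta t)\le e^{-p}$.

The hypothesis is known as globalness. For indicators and equal weights $\rho$, the level-$d$ inequality of Keller et al. (2023, Theorem 1.5) yields a variance bound at a sample size quadratic in $\rho$. We need linear dependence. Our induction over assignments is in the spirit of Kim and Vu (2000), and an entropy bound removes the dependence on the degree.

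**Lemma 2** Let $0<t\le\eta_j$ and $1\le N<\lambda_j(t)/2$. With $N$ runs of design $j$, $\mathbb P\big(\hat\phi_j<t/(1-\xi)\big)\ge\xi$.

The proof is a weighted form of Talagrand's (2010) duality between spread measures and fractional covers. Lemmas 1 and 2 together are a counting analogue of the fractional Kahn–Kalai theorem of Frankston et al. (2021).

**Lemma 3** If $s\ge\eta_1$ and $\kappa_1(s)\ge4$, there is a product law $P_1'$ with failure probability at least $2s$ and $\mathrm{TV}(P_1,P_1')\le2\Gamma/\kappa_1(s)$.

**Lemma 4** Form $\hat P$ from $N$ runs of design $j$. Let $\mu$ be the law of $n\le N/2$ runs drawn independently from this random $\hat P$. Let $\mu_A$ be the same law when $\hat P$ is conditioned to lie in a set $A$ of probability at least $e^{-\Gamma}$. Then
$$\mathrm{TV}(\mu_A,\mu)\le\sqrt{\Gamma n/N},\qquad \mathrm{TV}(\mu,P_j^{\otimes n})\le n\sqrt D/N.$$

The next theorem shows that $T^*$ cannot replace (1), and that the difference between parts (b) and (c) is real.

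**Theorem 2** Fix $k\ge3$, $\delta$, and $\xi=1/2$. For all large $M$ there are two designs with unit costs and $D=2kM$, and a family $\mathcal P$ of instances with $4\eta_1\le\eta_2=\Theta(M^{1-k})$, such that:

(a) throughout $\mathcal P$, $G^\pm=\Theta(M^{1-1/k})$ while $T^*=O(1)$;

(b) every $\delta$-correct algorithm has expected cost $\Omega(M^{1-1/k})$ on some member of $\mathcal P$;

(c) each member of $\mathcal P$ has a $\delta$-correct algorithm with expected cost $O(\sqrt M\log M)$ on it.

Since $k$ is arbitrary, for any $\varepsilon>0$ no algorithm comes within a factor $D^{1/2-\varepsilon}$ of the best tailored algorithm on all instances.

Finally, consider one design with structure function $\phi$ and failure probability $\eta$, and suppose component $u$ can be sampled alone at cost $c_u>0$. Fix a safety standard $t\in(0,1/2]$. A procedure is *sound* if it certifies the design with probability at most $\delta$ whenever $\eta>t$. Let
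$$\mathcal K=\min\Big\{\sum_uc_u\rho_u:\ \rho_u\ge1,\ \ \phi_\alpha\le t\rho^\alpha\text{ for all }\alpha\ne\emptyset\Big\}.$$

**Theorem 3**

(a) There is a sound procedure that, whenever $\eta\le t/2$, certifies at cost at most $C\mathcal K\log^{10}(D/(t\delta))$ with probability at least $1-\delta$.

(b) Suppose a sound procedure certifies an instance with probability at least $1/2$, at expected cost $B$. Then $\mathcal K\le2\sum_uc_u+4\lceil\log_2(2/t)\rceil B$.

## 4 PROPOSED ALGORITHM

The indices depend on the unknown laws, so we need confidence bounds that are valid without knowing them. Put $\zeta=\xi/8$. For powers of two $\rho\ge1$ and $p\ge\max(2,\log D)$, let
$$n=\lceil1100\rho p^3/\zeta^2\rceil,\qquad R=\lceil p/\zeta\rceil.$$
The pair $(\rho,p)$ is *available* for a design once it has $nR$ runs. Split its first $nR$ runs into $R$ batches of size $n$, indicated by superscripts, and define
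$$U(\rho,p)=\max\Big\{e^{-p},\ \frac1{1-\zeta}\max_\alpha\rho^{-|\alpha|}\hat\phi^{(1)}_\alpha\Big\},\qquad L(\rho,p)=(1-\zeta)\min_{r\le R}\hat\phi^{(r)}.$$
The upper bound is a stress test. It forces each combination of states and discounts the resulting risk by a factor $\rho$ per forced component.

**Lemma 5** For any design, and any $t\in[e^{-p},1]$:

(a) $\mathbb P(U<\eta)\le e^{-p}$ and $\mathbb P(L>\eta)\le e^{-p}$.

(b) If $t\ge\eta$ and $\rho\ge16\kappa(t)$, then $U\le t/(1-\zeta)^2$ with probability at least $1-3e^{-p}$.

(c) If $t\le\eta$ and $\rho\ge\lambda(t)$, then $L\ge(1-\zeta)^2t$ with probability at least $1-Re^{-p}$.

The sampling rule is a variant of LUCB (Kalyanakrishnan et al. 2012) that spends equal cost on two designs per round.

**Algorithm 1: Stress and Recombine**

*Input:* $\delta$, $\xi$, the costs and the structure functions. Every credit $b_i$ starts at zero.

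For rounds $w=1,2,\dots$:

1. Set $h=\lfloor\log_2w\rfloor$ and $p_h=2\big(h+4+\log(KD/(\delta\xi))\big)$.
2. Let $U_i$ be the smallest $U(\rho,p)$, and $L_i$ the largest $L(\rho,p)$, over the pairs available for design $i$ with $p\ge p_h$. If there are none, set $U_i=1$ and $L_i=0$.
3. If some $i$ has $U_i\le L_j$ for all $j\ne i$, return $i$.
4. Add $c_{\min}$ to the credits of the two designs with the smallest $L_i$, breaking ties arbitrarily. Bring each design up to $\lfloor b_i/c_i\rfloor$ runs.

**δ-correctness and sample complexity:** Lemma 5(a) gives correctness, and parts (b) and (c) give the cost. Both arguments are in Appendix F.

## 5 EXAMPLES

Suppose design $i$ has $k$ parallel binary components, each failing with probability $q_i$. Then $\kappa_1(t)\ge t^{-1/k}$, with equality for $\eta_1\le t\le1$, and $\lambda_j(t)=1/q_j$. Hence
$$G^\pm=c_1\eta_2^{-1/k}+\sum_{j\ge2}c_j\eta_j^{-1/k}.$$
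The case $k=1$ recovers the scaling of Bhattacharjee and Juneja (2024). It is the worst case, because $\kappa_1(\eta_2)\le1/\eta_2$ and $\lambda_j\le1/\eta_j$ for every structure.

Table 1 evaluates the example of the introduction, where $\gamma=10^{-2}$.

Table 1: Orders of magnitude as $\gamma\to0$. Both designs have four parallel components and unit costs, with $q_1=\gamma^2$ and $q_2=\gamma$.

| Component added in series | $1/\eta_2$ | $G^\pm$ |
|---|---|---|
| None | $\gamma^{-4}$ | $\gamma^{-1}$ |
| To design 2, failing with probability $\gamma^3$ | $\gamma^{-3}$ | $\gamma^{-1}$ |
| To design 1, failing with probability $\gamma^8$ | $\gamma^{-4}$ | $\gamma^{-4}$ |

For the upper bound in the second row, take $t=\gamma^4$ and let $g$ indicate failure of the parallel block. For the lower bound, a union bound over the two failure modes gives $1\le\gamma^3\lambda_2+(\gamma\lambda_2)^4$. So design 2 is typically rejected before its dominant failure mode has appeared once. In the third row, $\kappa_1(t)=1/t$.

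## A PROOF OF LEMMA 1

**A moment inequality.** The following is of the type developed by Boucheron et al. (2005). Let $Y$ be a bounded, centered function of independent variables. For each $l$, let $Y_l$ be a bounded function that does not depend on variable $l$, and put $V=\sum_l(Y-Y_l)^2$. Then
$$\|Y\|_p\le p\,\|\sqrt V\|_p,\qquad p=2,4,8,\dots\tag{2}$$

For $p=2$ this follows from the Efron–Stein inequality. For $p\ge4$, write $y=\|Y\|_p$ and $v=\|\sqrt V\|_p$. We have
$$\big||Y|^{p/2}-|Y_l|^{p/2}\big|\le\tfrac p2|Y-Y_l|\,(|Y|+\sqrt V)^{p/2-1}.$$
Apply Efron–Stein to $|Y|^{p/2}$, then Hölder's inequality and (2) for $p/2$. This gives
$$y^p\le(pv/2)^p+\tfrac{p^2}4v^2(y+v)^{p-2}.$$
If $y>pv$, dividing by $y^p$ gives $1\le2^{-p}+e/4<1$, a contradiction. This proves (2).

**The induction.** We use downward induction on $|\alpha|$. If $\alpha$ forces every component, then $\hat g_\alpha=g_\alpha$. Otherwise put $Z=\hat g_\alpha$ and $T=t\rho^\alpha$. For an unforced component $u$, let $h_u(x)=\hat g_{\alpha\cup\{u\mapsto x\}}$.

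Deleting the sample $X_{ul}$ changes $Z$ by $\pm(h_u(X_{ul})-Z)/(n_u-1)$. Using these deletions in (2),
$$V=\sum_u\frac{n_u}{(n_u-1)^2}\mathrm{Var}_{\hat P}(h_u)\le\sum_u\frac4{n_u}\mathrm{Var}_{\hat P}(h_u).$$

Write $\mathrm{Ent}(f)=\mathbb E_{\hat P}f\log f-\mathbb E_{\hat P}f\log\mathbb E_{\hat P}f$. Since $(x\log x)''=1/x$, we have $\mathrm{Var}_{\hat P}(h_u)\le2(\max h_u)\,\mathrm{Ent}(h_u)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. So $\sum_u\mathrm{Ent}(h_u)$ is at most the Ent of $g$ with $\alpha$ forced, and this is at most $Z\log(1/Z)$ because $g\le1$. Also $Z\log(1/Z)\le Z\log(1/t)+t\le p(Z+T)$. Therefore
$$V\le8pH(Z+T),\qquad H=\max_{u,x}h_u(x)/n_u.$$

By induction, $\|h_u(x)\|_p\le2T\rho_u$. The maximum has at most $D\le e^p$ terms, so $\|H\|_p\le6T\zeta^2/(1100p^3)$. Let $y=\|Z-g_\alpha\|_p/T$, so that $\|Z+T\|_p\le(2+y)T$. By (2) and Cauchy–Schwarz,
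$$y^2\le p^2\|V\|_{p/2}/T^2\le\tfrac{48}{1100}\zeta^2(2+y).$$
This forces $y\le1$, and then $y^2\le\frac{144}{1100}\zeta^2\le(\zeta/e)^2$. The tail bound is Markov's inequality. ∎

## B PROOF OF LEMMA 2

Drop the index $j$. Let $1_\alpha$ indicate agreement with $\alpha$, and let $P(\alpha)=\mathbb E1_\alpha$. Consider the linear program that maximizes $\mathbb Eg$ subject to $0\le g\le\phi$ and
$$\mathbb E[g1_\alpha]\le tP(\alpha)(2N)^{|\alpha|}\quad\text{for all }\alpha\ne\emptyset.$$
Its value is below $t$. Otherwise, set a solution to zero off the support of $P$ and scale it to mean $t$. This would give $\lambda(t)\le2N$.

By duality there are weights $w_\alpha\ge0$ such that, with $W=\sum_\alpha w_\alpha1_\alpha$ and $\psi=\phi\,(1-W)_+$,
$$\mathbb E\psi+t\sum_{\alpha\ne\emptyset}w_\alpha P(\alpha)(2N)^{|\alpha|}<t.\tag{3}$$

Let $\omega$ be the total weight of the assignments with $\hat P(\alpha)>0$. A given $\alpha$ qualifies with probability at most $N^{|\alpha|}P(\alpha)$. Put $s=t/(1-\xi)\le2t$. Then (3) gives $\mathbb E[\hat\psi+s\omega]<t$.

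On the support of $\hat P$ we have $W\le\omega$, so $\hat\psi\ge(1-\omega)_+\hat\phi$. Thus $\hat\phi\ge s$ implies $\hat\psi+s\omega\ge s$. By Markov's inequality this has probability at most $t/s=1-\xi$. ∎

## C PROOF OF LEMMA 3

Write $\kappa=\kappa_1(s)$, and take $\alpha\ne\emptyset$ with $(\phi_1)_\alpha=s\kappa^{|\alpha|}$. Since $\phi_1\le1$ and $\kappa\ge4$, we have $|\alpha|\le\log(1/s)\le\Gamma$.

Define $P_1'$ by overwriting each component in $\alpha$ with its prescribed state, independently with probability $2/\kappa$. The failure probability is then at least $(2/\kappa)^{|\alpha|}(\phi_1)_\alpha\ge2s$. Some overwrite occurs with probability at most $2\Gamma/\kappa$. ∎

## D PROOF OF LEMMA 4

Assume $n\ge1$, and arrange the $N$ runs as the rows of a table. Conditioning on $A$ gives the table relative entropy at most $\Gamma$ with respect to its original law. By exchangeability and superadditivity over disjoint blocks of rows, the first $n$ rows have relative entropy at most $\Gamma/\lfloor N/n\rfloor\le2\Gamma n/N$.

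To draw $n$ runs from $\hat P$, choose $n$ row indices with replacement in each column. Relabel the distinct indices as $1,2,\dots$ in order of first appearance. This does not change the law of the output, because both laws of the table are invariant under separate permutations within the columns. So $\mu_A$ and $\mu$ arise from the first $n$ rows by the same randomized map. Pinsker's inequality gives the first bound.

The second bound is essentially due to Stam (1978). Fix the table and sample one column without replacement. If the column has $s$ distinct values, then after $l$ draws the law of the next draw has expected $\chi^2$ divergence $(s-1)l/((N-l)(N-1))$ from the column's empirical law. Use $\mathrm{KL}\le\chi^2$, and sum over $l<n$ and over the columns. The relative entropy between sampling without and with replacement is at most $2Dn^2/N^2$.

Now apply Pinsker's inequality and average over the table. Sampling without replacement averages to $P_j^{\otimes n}$, and sampling with replacement averages to $\mu$. ∎

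## E PROOF OF LEMMA 5

(a) The claim for $U$ is trivial if $\eta\le e^{-p}$. Otherwise we pass to a maximal restriction, as in sunflower arguments (see Alweiss et al. 2021). Let $\alpha$ maximize $\rho^{-|\alpha|}\phi_\alpha$. Then $\phi_\alpha\ge\rho^{|\alpha|}\eta>e^{-p}$, and $\phi_{\alpha\cup\beta}\le\phi_\alpha\rho^{|\beta|}$ for every assignment $\beta$ of other components.

Apply Lemma 1 to $\phi$ with $\alpha$ forced, with $\phi_\alpha$ in place of $t$. With probability at least $1-e^{-p}$ we get $\hat\phi^{(1)}_\alpha\ge(1-\zeta)\phi_\alpha$, and hence $U\ge\eta$.

For $L$, Markov's inequality in each batch gives $\mathbb P(L>\eta)\le(1-\zeta)^R\le e^{-p}$.

(b) Apply Lemma 1 with all weights equal to $\rho/16$. Then $\hat\phi^{(1)}\le(1+\zeta)t$ except with probability $e^{-p}$. For $|\alpha|=s\ge1$,
$$\mathbb P(\hat\phi^{(1)}_\alpha>t\rho^s)\le(2\cdot16^{-s})^p\le e^{-2sp}.$$
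There are at most $D^s\le e^{sp}$ such assignments, so these events have total probability at most $2e^{-p}$. Outside all these events, $U\le t(1+\zeta)/(1-\zeta)\le t/(1-\zeta)^2$.

(c) Let $g$ attain $\lambda(t)$. By Lemma 1, in each batch $\hat\phi\ge\hat g\ge(1-\zeta)t$ except with probability $e^{-p}$. ∎

## F PROOF OF THEOREM 1

**Part (a).** Call rounds $2^h\le w<2^{h+1}$ epoch $h$. At most $h+1$ values of $\rho$ can be available in this epoch. By Lemma 5(a), some bound usable in it is invalid with probability at most
$$4K(h+1)e^{-p_h}\le\delta e^{-h}/2.$$
These probabilities sum to less than $\delta$. When all bounds are valid, a returned design has $\eta_i\le U_i\le L_j\le\eta_j$ for every $j\ne i$. This proves $\delta$-correctness.

For the cost, choose $t\in[(1+\xi)\eta_1,\eta_2]$ with objective at most $2G^+$ in (1). Put $t'=t/(1+\xi)$ and $\theta=t'/(1-\zeta)^2$. Since $(1-\zeta)^4(1+\xi)\ge(1-\xi/2)(1+\xi)>1$,
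$$\eta_1\le\theta<(1-\zeta)^2t.$$

Fix an epoch $h$. Let $p$, $\rho_1$ and $\rho_j$ be the least powers of two that are at least $\max(p_h,\log(1/\eta_1))$, $32\kappa_1(t)$ and $\lambda_j(t)$, respectively. Then $p\le C(\Gamma+h)$. Call design $i$ *finished* when $(\rho_i,p)$ is available for it.

Apply Lemma 5(b) at $t'$ to design 1, and Lemma 5(c) at $t$ to the others. Their failure probabilities sum to at most
$$K(R+3)e^{-p}\le12Ke^{-p/2}/\xi\le\delta e^{-h}/2.$$
So with probability at least $1-\delta e^{-h}$ the following hold throughout the epoch:

- $L_1\le\theta$;
- $U_1\le\theta$ if design 1 is finished;
- $L_j>\theta$ for every finished $j\ge2$.

On this event, suppose both designs chosen in step 4 are finished. One of them is some $j\ge2$, and $L_j>\theta\ge L_1$, so the other is design 1. Then $U_1<L_j\le L_{j'}$ for all $j'\ge2$, and step 3 would already have stopped. Hence every round that does not stop credits an unfinished design.

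Design $i$ is finished after at most $C\rho_ip^4/\xi^3$ runs. The epoch therefore has at most $A(\Gamma+h)^4$ rounds that do not stop, where $A=C\xi^{-3}G^+/c_{\min}$. Since $\bar c\le G^+\le\bar c/\eta_1$, we have $1\le A\le e^{C\Gamma}$. So there is $h_0$ with $2^{h_0}\le CA\Gamma^4$ and $2^h>A(\Gamma+h)^4$ for all $h\ge h_0$.

The algorithm survives an epoch $h\ge h_0$ with probability at most $e^{-h}$. Each round adds $2c_{\min}$ of credit, and the cost never exceeds the total credit. Thus
$$\mathbb E\tau_c\le4c_{\min}2^{h_0}+\sum_{h\ge h_0}8c_{\min}2^he^{-h}\le C\Gamma^4\xi^{-3}G^+.$$

**Parts (b) and (c).** Write $G=G^-(P)$. If $G<16\bar c$, both claims hold with $Q=P$, so assume $G\ge16\bar c$. We may also assume that the expected costs below are finite. Let $\tau_i$ be the number of runs of design $i$.

*Case 1: $c_1\kappa_1(\eta_2)\ge G/2$.* Let $B=\mathbb E_P\tau_c$. Under $P$, with probability at least $0.8$ the algorithm returns design 1 with $\tau_1\le10B/c_1$. Replace $P_1$ by the law in Lemma 3 with $s=\eta_2$. The same event then has probability at most $0.1$. Comparing the first $\lfloor10B/c_1\rfloor$ runs in total variation gives $0.7\le40B\Gamma/G$. Both claims follow with $Q=P$.

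*Case 2: $c_1\kappa_1(\eta_2)<G/2$.* Let $t$ be the smallest point of $[(1-\xi)\eta_1,\eta_2]$ with $c_1\kappa_1(t)\le G/2$, and put $s=t/(1-\xi)$. By (1),
$$\Lambda:=\sum_{j\ge2}c_j\lambda_j(t)\ge G/2.$$

If $t$ is the left endpoint, then $s=\eta_1$ and we take $P_1'=P_1$. Otherwise $c_1\kappa_1(t)=G/2$ by continuity. Then $\kappa_1(s)\ge G/(4c_1)\ge4$, and we take $P_1'$ from Lemma 3. Either way, $P_1'$ has failure probability at least $s$, and
$$\mathrm{TV}(P_1,P_1')\le8c_1\Gamma/G.\tag{4}$$

For $j\ge2$ let $N_j=\lceil G\lambda_j(t)/(8\Lambda)\rceil$, and let $J=\{j:N_j\ge2\}$. Then
$$N_j<\lambda_j(t)/2\ \ (j\in J),\qquad \sum_{j\in J}c_jN_j\ge G/16,\qquad \sum_{j\ge2}c_jN_j\le G/4.$$

*The reference instance.* For (c) it is $P$. For (b) it is a random $Q$ with $Q_1=P_1$. Independently for each $j\ge2$, $Q_j$ is the empirical product law of $N_j$ runs, conditioned on $\hat\phi_j\ge\eta_j-\xi\eta_1$. This event has probability at least $\xi\eta_1\ge e^{-\Gamma}$, because $\hat\phi_j\le1$ has mean $\eta_j$.

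Put $t^*=\eta_2-\xi\eta_1$. Then $t^*\ge\max((1+\xi)\eta_1,\eta_2/2)$, and design 1 is the unique safest in every such $Q$. Every state in the support of a component of $Q_j$ has mass at least $1/N_j$. Restrict $\phi_j$ to the support of $Q_j$ and scale it to mean $t^*$. The resulting $g$ has $g_\alpha\le t^*N_j^{|\alpha|}$, so $\lambda_j(t^*)\le N_j$ under $Q$. Therefore
$$G^+(Q)\le2c_1\kappa_1(\eta_2)+G/4\le2G^+(P).$$

Let $B$ be the expected cost under the reference instance, averaged over $Q$ for (b). Some $j\in J$ has $\mathbb E\tau_j\le16BN_j/G$. Put
$$n_1=\lfloor10B/c_1\rfloor,\qquad n_j=\lfloor160BN_j/G\rfloor.$$
If $n_j>N_j/2$, then $B>G/320$ and we are done. Otherwise let $E$ be the event that design 1 is returned with $\tau_1\le n_1$ and $\tau_j\le n_j$. By Markov's inequality and $\delta$-correctness, $E$ has probability at least $0.7$.

*The alternative.* Give design 1 the law $P_1'$. Give design $j$ the empirical product law of $N_j$ runs, conditioned on $\hat\phi_j<s$. By Lemma 2 this event has probability at least $\xi\ge e^{-\Gamma}$. Generate the other designs as in the reference. Design 1 is now never safest, so $E$ has probability at most $0.1$.

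The event $E$ depends on designs 1 and $j$ only through their first $n_1$ and $n_j$ runs, and the designs are generated independently. By (4) and Lemma 4,
$$0.6\le\frac{80B\Gamma}G+\sqrt{\frac{160B\Gamma}G}+\begin{cases}\sqrt{160B\Gamma/G}&\text{for (b)},\\[2pt] 160B\sqrt D/G&\text{for (c)}.\end{cases}$$
This gives the stated lower bounds on $B$. For (b), some realization of $Q$ costs at least the average. ∎

## G PROOF OF THEOREM 2

Constants in this proof may depend on $k$ and $\delta$. Put $\gamma=1/M$.

Design 1 has a single state and the known failure probability $\eta_1=4^{-k-2}M^{1-k}$. Design 2 has $M$ disjoint groups of $k$ binary components, and it fails when all components of some group fail. In $\mathcal P$, each component fails with probability $0$ or $\gamma$, and at least $2^{-k}M$ groups are *live*, meaning that all their components have probability $\gamma$.

Fix $P\in\mathcal P$, and let $I$ be the set of components in its live groups. Consider arbitrary component failure probabilities $q_u$. If at least $2^{-k-1}M$ groups have all $q_u\ge\gamma/2$, design 2 fails with probability at least
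$$1-\exp(-2^{-2k-1}M^{1-k})\ge4\eta_1.$$
Thus $4\eta_1\le\eta_2\le M^{1-k}$ on $\mathcal P$. Moreover, whenever design 1 is not safest,
$$q_u<\gamma/2\ \text{ for at least }2^{-k-1}M\text{ components }u\in I.\tag{5}$$

(a) Each component in (5) contributes at least $\gamma(\log2-1/2)$ to the relative entropy of one run. Hence $T^*=O(1)$.

If $1\le|\alpha|=s<k$, then $(\phi_2)_\alpha\le M\gamma^k+s\gamma^{k-s}=O(\eta_2M^{s-1})$. For $s\ge k$ use $(\phi_2)_\alpha\le1$. Taking $g$ proportional to $\phi_2$ gives $\lambda_2(t)=O(M^{1-1/k})$.

Conversely, apply a union bound over the groups to the optimal $g$. It gives $t\le M\gamma^kt\lambda_2(t)^k$, so $\lambda_2(t)\ge M^{1-1/k}$. Since $\kappa_1(\eta_2)=1$, the claim for $G^\pm$ follows.

(b) Describe a group by the vector in $\{0,1\}^k$ that marks its components of probability $\gamma$. Under one prior, these vectors are independent and uniform among those whose sum has the parity of $k$. Under a second prior they have the opposite parity. The first prior produces a member of $\mathcal P$ with probability tending to one. Under the second, design 2 never fails.

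Let $\nu_0$ and $\nu_1$ be the laws of $n$ observations of a component with failure probability $0$ and $\gamma$. For one group, the two laws of the data differ by $2^{1-k}(\nu_1-\nu_0)^{\otimes k}$. Their total variation distance is therefore $\mathrm{TV}(\nu_0,\nu_1)^k\le(n\gamma)^k$. With $n=\lfloor M^{1-1/k}/2\rfloor$, the distance over all groups is at most $1/8$.

Under the first prior, design 1 is thus returned within $n$ runs of design 2 with probability at most $\delta+1/8$. For large $M$, this probability is at most $1/4$ on some member of $\mathcal P$. On that member design 2 is returned with probability at most $0.1$, so the expected cost is at least $0.65n$.

(c) We verify $P$ by an $\ell_2$ test, a standard device in distribution testing (see Chan et al. 2014). The quantity $S=\sum_{u\in I}(q_u-\gamma)^2$ is zero at $P$. Under (5) it is at least $S_0=2^{-k-3}/M$.

From two independent batches of $n$ runs, form $Y=\sum_{u\in I}(\hat q_u-\gamma)(\hat q_u'-\gamma)$. Then $\mathbb EY=S$, and
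$$\mathrm{Var}\,Y\le\sum_{u\in I}\Big(\frac{2q_u(q_u-\gamma)^2}n+\frac{q_u^2}{n^2}\Big)\le\frac{2S(\gamma+\sqrt S)}n+\frac{2S+2k/M}{n^2}.$$
When $n$ is a large constant times $\sqrt M$, this is at most $\max(S,S_0)^2/40$. By Chebyshev's inequality, comparing $Y$ with $S_0/2$ distinguishes $S=0$ from $S\ge S_0$ with error at most $1/10$. A majority of $O(\log M)$ repetitions reduces the error to $\delta/M$.

Return design 1 if the test accepts $S=0$. Otherwise run Algorithm 1 afresh with error parameter $\delta/2$. This procedure is $\delta$-correct. At $P$, the second branch adds $O(M^{-1/k}\log^4M)$ to the expected cost. ∎

## H PROOF OF THEOREM 3

Let $\ell=\lceil\log_2(2/t)\rceil$.

(a) Put $\zeta=1/5$, and let $p$ be the least power of two that is at least $4(\ell\log(2D)+\log(1/\delta))$. Given weights $\rho_u$, a batch consists of $\lceil2200\rho_up^3/\zeta^2\rceil$ fresh samples of each component $u$.

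Start with all $\rho_u=2$, and repeat the following pilot step $\ell$ times.

1. Draw $p$ batches.
2. Flag each $\alpha$ with $1\le|\alpha|\le\ell$ for which $\hat\phi_\alpha>t\rho^\alpha/4$ in every batch.
3. Among the sets of components that meet every flagged assignment, choose one that minimizes $\sum c_u\rho_u$, and double its weights.

Then draw one more batch, and certify if $\hat\phi\le0.7t$.

In a pilot step, let $v=\max(t,\max_\alpha\phi_\alpha/\rho^\alpha)$. Call $\alpha\ne\emptyset$ *critical* if $\phi_\alpha\ge v\rho^\alpha/2$. A critical $\alpha$ has $|\alpha|\le\ell$, and $\phi_{\alpha\cup\beta}\le2\phi_\alpha\rho^\beta$ for all $\beta$ on other components. Lemma 1 therefore applies to $\phi$ with $\alpha$ forced, with weights $2\rho_u$ and with $\phi_\alpha$ in place of $t$. So $\alpha$ is flagged except with probability $pe^{-p}$.

On the other hand, if $\phi_\alpha\le t\rho^\alpha/12$, then by Markov's inequality $\alpha$ is flagged with probability at most $3^{-p}$. There are at most $(2D)^\ell$ assignments to consider. Suppose neither kind of error occurs in any pilot step.

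Each step then replaces $v$ by at most $\max(v/2,t,\eta)$. Since $v\le1$ initially, at the end $v=\max(t,\eta)$. By Lemma 1, the last batch has $|\hat\phi-\eta|\le\max(t,\eta)/5$ except with probability $e^{-p}$. The procedure then certifies if $\eta\le t/2$, and does not certify if $\eta>t$. The total error probability is at most
$$\ell(2D)^\ell(p+1)e^{-p}+e^{-p}\le\delta.$$

For the cost, let $\rho_*$ attain $\mathcal K$. A flagged $\alpha$ has $t\rho_*^\alpha\ge\phi_\alpha>t\rho^\alpha/12$, so it contains a component with $\rho_u<12\rho_{*u}$. The set of all such components is a candidate in step 3. Hence each pilot step raises $\sum c_u\rho_u$ by at most $12\mathcal K$, and this sum never exceeds $14\ell\mathcal K$. The total cost is at most $C\ell^2p^4\mathcal K$, which gives the claim.

(b) Let $\tau_u$ count the samples of component $u$, and put $\rho_u=2+4\ell\,\mathbb E\tau_u$. It suffices to show that these weights are feasible for $\mathcal K$.

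Suppose $\phi_\alpha>t\rho^\alpha$ for some $\alpha\ne\emptyset$. Then $|\alpha|\le\ell$. Overwrite each sample of each $u\in\alpha$ with its prescribed state, independently with probability $1/\rho_u$. The new instance has failure probability at least $\phi_\alpha/\rho^\alpha>t$.

Under this coupling, the two executions differ with probability at most $\sum_{u\in\alpha}\mathbb E\tau_u/\rho_u\le1/4$. The new instance is therefore certified with probability at least $1/4>\delta$, which contradicts soundness. ∎
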